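# The Price of Transitivity in Relatively Robust Multicriteria Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker adds up $n$ nonnegative criteria with weights known only to lie in a compact ambiguity set. A relatively robust decision secures the largest possible fraction of the optimal weighted objective, but it can be overturned by options that are never chosen. We determine how much performance consistent choice costs, in the worst case over all compact convex menus of scores. Independence of irrelevant alternatives is free: for every ambiguity set, Pareto-efficient rules with this property come arbitrarily close to the best guarantee of any rule. Transitivity can be costly, and we give exact formulas for the best guarantee with and without it. When weights are ranked and differ by a factor of at most $R$, the best guarantee is at least $1/(1+\ln R)$. As $n$ grows, the best transitive guarantee tends to $1/R$, which equal weights already achieve. For other ambiguity sets with growing $n$, the best guarantee stays at least $1/8$ while the best transitive guarantee tends to zero. Hence menu-independent scalarizations, linear or not, cannot in general match relative robustness within a constant factor.

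**Keywords:** independence of irrelevant alternatives • multicriteria decisions • relative regret • transitivity • weight ambiguity

## 1. Introduction

Organizations that decide on several criteria are usually expected to publish a scoring formula and apply it to whatever options arrive. They are also expected to defend the outcome to people who would have weighted the criteria differently. Weber (2026) addresses the second demand with *relatively robust decisions*, which maximize the worst-case ratio of the achieved to the optimal weighted objective. These decisions do not meet the first demand, because the benchmarks depend on the options available. Weber also observes that inserting his robust weights into a weighted sum need not reproduce the robust decision, so that a "robustness equivalence principle" fails.

This leaves open whether some other fixed objective offers the same protection, and if none does, how much consistency robustness permits. We answer both questions for every compact set of nonnegative weights. Throughout, menus are convex, as they are when actions can be mixed, and a rule is judged by its worst performance over all menus.

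Two requirements must be separated. *Independence of irrelevant alternatives* (IIA) says that discarding unchosen options does not change the choice. *Transitivity* says that all choices maximize one ordering. We show that IIA costs nothing (Theorem 1), find the exact cost of transitivity (Theorem 2), and prove that this cost cannot be bounded in terms of the best unrestricted guarantee (Theorem 3). The cost is already large for ranked weights (Theorem 4).

### 1.1. Practical Examples

- *Procurement:* A buyer splits an order among suppliers and knows only the order of importance of the criteria. IIA means that the withdrawal of a losing bidder cannot alter the award. Transitivity means that the award follows a ranking fixed before the bids arrive.
- *Public budgets:* The criteria are benefits to different groups, and stakeholders propose different welfare weights. A transitive rule amounts to a single social welfare ordering.
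- *Unknown probabilities:* The criteria are payoffs in different states, and the weights are priors. Expected utility and maxmin expected utility both yield transitive rules.

### 1.2. Literature

**1.2.1. Regret and Consistency.** Chernoff (1954) objected that the minimax regret criterion of Savage (1951) depends on irrelevant alternatives; Stoye (2011) gives an axiomatic account. The debate on rank reversal in multicriteria analysis concerns a similar issue (Belton and Gear 1983, Dyer 1990). Under full ambiguity, Weber's index is the ratio that underlies the bargaining solution of Kalai and Smorodinsky (1975), which gives up the IIA axiom of Nash (1950). This literature establishes which axioms are compatible. We ask what the axioms cost.

**1.2.2. Nontransitive Choice.** On convex menus, IIA corresponds to the weak axiom of revealed preference and transitivity to the strong axiom (Houthakker 1950). The two differ in three or more dimensions (Gale 1960, Peters and Wakker 1991). Models of nontransitive choice include Shafer (1974), Loomes and Sugden (1982), and Fishburn (1984). Closest in spirit to our results, Gölz et al. (2025) show that a maximal-lottery method for learning from pairwise comparisons has minimax-optimal distortion, whereas fitting a scalar reward can be exponentially worse. Their separation concerns particular methods with noisy ordinal data. Ours concerns all transitive rules with known scores.

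**1.2.3. Performance Guarantees.** The ratio criterion appears in Inuiguchi and Sakawa (1997). Goel et al. (2009) obtain logarithmic guarantees for symmetric welfare functions on convex sets, and the logarithmic bound in Theorem 4 is of a similar kind. Becker et al. (2026) give exact reductions of ambiguity sets for a fixed menu. Barron and Barrett (1996) compare surrogates for ranked weights by simulation. We know of no earlier characterization of the guarantees attainable under IIA or transitivity for a general ambiguity set.

**1.2.4. Methods.** Our constant $\sigma$ is a worst-case version of the total sensitivity of Langberg and Schulman (2010). The variational inequality in Lemma 1 is that of Minty (1962). Lemma 2 follows the pattern of extension theorems for monotone sets (Debrunner and Flor 1964), with a new inequality that preserves the guarantee exactly. The potential in Theorem 2 is built as in Rockafellar (1966), and Theorem 3 uses a matrix of bounded tropical rank (Develin et al. 2005).

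### 1.3. Outline

Section 2 sets up the model. Section 3 contains the general results, and Section 4 applies them to ranked weights. Section 5 concludes. All proofs are in the appendix.

## 2. Basic Framework

### 2.1. Decision Problem

Let $\mathcal N=\{1,\dots,n\}$ index the criteria, and identify each action with its vector of scores. We write $y\gg0$, and call $y$ *positive*, if all its components are positive. A *menu* is a compact convex set $\mathcal Y\subset\mathbb R^n_+$ that contains a positive point. Positive points are then dense in $\mathcal Y$. The leading example is the set of expected scores of lotteries over finitely many actions.[1]

The weights lie in a nonempty compact *ambiguity set* $\Omega\subset\mathbb R^n_+\setminus\{0\}$ and need not be normalized. Following Weber (2026), the *performance index* of $x\in\mathcal Y$ is
$$\rho(x|\mathcal Y)=\min_{w\in\Omega}\frac{w\cdot x}{\max_{z\in\mathcal Y}w\cdot z}.$$
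A *rule* $c$ selects a point $c(\mathcal Y)$ from every menu. It may depend on $\Omega$. Its *guarantee* is
$$\gamma(c)=\inf_{\mathcal Y}\rho(c(\mathcal Y)|\mathcal Y).$$

### 2.2. Consistency

A rule satisfies *IIA* if, for any menus $\mathcal Y'\subset\mathcal Y$,
$$c(\mathcal Y)\in\mathcal Y'\quad\Rightarrow\quad c(\mathcal Y')=c(\mathcal Y).$$
Say that $x$ is *revealed preferred* to $z\ne x$ if $x=c(\mathcal Y)$ and $z\in\mathcal Y$ for some menu. A rule is *transitive* if this relation has no cycles. Every transitive rule satisfies IIA.

**Remark 1.** Maximizing a fixed function of the scores, with ties broken by a fixed linear order, is a transitive rule.[2] This covers weighted sums, power means, ordered weighted averages, and maxmin objectives, provided their parameters do not depend on the menu. It does not cover methods that rescale criteria by their maxima on the menu.

Let $\gamma^*$, $\gamma^{\rm I}$, and $\gamma^{\rm T}$ be the suprema of $\gamma(c)$ over all rules, over rules satisfying IIA, and over transitive rules. Thus $\gamma^*\ge\gamma^{\rm I}\ge\gamma^{\rm T}$. Relatively robust decisions maximize $\rho(\cdot|\mathcal Y)$ on each menu, so they attain $\gamma^*$.

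## 3. Consistent Robust Decision Making

### 3.1. Envelope Weights

For $y\gg0$, define the *envelope weights* $m(y)$ and the *static sensitivity* $\sigma$ by
$$m_i(y)=\max_{w\in\Omega}\frac{w_i}{w\cdot y},\qquad \sigma=\sup_{y\gg0}m(y)\cdot y.$$
The term $m_i(y)y_i\le1$ is the largest share that criterion $i$ can have in the value of $y$. Each $m_i$ is continuous, convex, and homogeneous of degree $-1$. Moreover,
$$\frac{w\cdot z}{w\cdot y}\le m(y)\cdot z,\qquad w\in\Omega,\ z\ge0.\tag{1}$$
In particular, $1\le\sigma\le n$.

### 3.2. Independence of Irrelevant Alternatives

We attach a weight vector to each positive outcome. We then choose the outcome that is at least as good as every rival under that rival's own weights. Call $g:\mathbb R^n_{++}\to\mathbb R^n_+$ a *weight field of size $L$* if, for all $x,y\gg0$,
$$g(y)\ge m(y),\qquad g(y)\cdot y\le L,\qquad g(y)\cdot(x-y)+g(x)\cdot(y-x)\ge0.\tag{2}$$

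**Lemma 1.** *Let $g$ be a weight field of size $L$, let $\varepsilon>0$, and put $g^\varepsilon_i(y)=g_i(y)+\varepsilon/(ny_i)$. Every menu $\mathcal Y$ contains exactly one point $x$ such that*
$$g^\varepsilon(y)\cdot(x-y)\ge0\quad\text{for all positive }y\in\mathcal Y.\tag{3}$$
*The rule that selects this point is Pareto-efficient, satisfies IIA, and has a guarantee of at least $1/(L+\varepsilon)$.*

No field can have size below $\sigma$. The main step is that this size is always attainable.

**Lemma 2.** *Every ambiguity set admits a weight field of size $\sigma$.*

**Theorem 1.** *For every ambiguity set,*
$$\gamma^{\rm I}=\gamma^*=1/\sigma.$$
*For each $\varepsilon>0$, some Pareto-efficient rule satisfies IIA and guarantees at least $1/(\sigma+\varepsilon)$.*

Dependence on irrelevant alternatives therefore adds nothing to the worst-case guarantee. The theorem does not say that an IIA rule matches the relatively robust decision on each individual menu.

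The field in Lemma 2 is obtained by a compactness argument. A closed form is available at the cost of a factor of two.

**Lemma 3.** *For $y\gg0$, let $w^i\in\Omega$ attain $m_i(y)$. Then*
$$g(y)=m(y)+\sum_{i\in\mathcal N}m_i(y)y_i\,\frac{w^i}{w^i\cdot y}$$
*is a weight field of size $2\sigma$.*

### 3.3. Transitivity

A *chain* is a finite sequence $y^0\le y^1\le\dots\le y^N$ of positive vectors. Its *gain* is
$$G(y^0,\dots,y^N)=\sum_{j=1}^N\ln\max_{w\in\Omega}\frac{w\cdot y^j}{w\cdot y^{j-1}},$$
so each step is evaluated by the weights most favorable to it. The *cumulative sensitivity* is
$$\tau=\sup\left\{\frac{G(y^0,\dots,y^N)}{\ln t}:\ y^0\le\dots\le y^N=ty^0,\ t>1\right\}.$$
Step $j$ gains at most $\sum_i\ln(y^j_i/y^{j-1}_i)$, so $1\le\tau\le n$.

**Theorem 2.** *For every ambiguity set,*
$$\gamma^{\rm T}=1/\tau.$$
*There is a concave, nondecreasing, upper semicontinuous function $W:\mathbb R^n_+\to\mathbb R_+$, homogeneous of degree one, all of whose maximizers on any menu have a performance index of at least $1/\tau$.*

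The upper bound on $\gamma^{\rm T}$ assumes no continuity, monotonicity, or scale invariance of the rule. Intuitively, a transitive rule with guarantee $1/L$ must give every improvement at least a fraction $1/L$ of the credit that any admissible weight gives it. These credits accumulate along a chain, although the chain as a whole merely multiplies all scores by $t$.

**Example 1.** Under full ambiguity, $\Omega$ is the unit simplex and $m_i(y)=1/y_i$. These are the robust weights of Weber (2026), up to normalization. Here $\sigma=\tau=n$, and Lemma 1 with $g=m$ selects the maximizer of the Nash product, recovering its classical guarantee of $1/n$. Transitivity becomes costly only when something is known about the weights.

### 3.4. Unbounded Price of Transitivity

One might hope that a good unrestricted guarantee at least implies a tolerable transitive one. It does not.

**Theorem 3.** *For every integer $k\ge2$, there is a finite set $\Omega$ of positive weight vectors on $n=2^{k^2}$ criteria such that*
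$$\gamma^{\rm I}=\gamma^*\ge\frac18\qquad\text{and}\qquad\gamma^{\rm T}\le\frac{8}{2^k}=8\cdot2^{-\sqrt{\log_2n}}.$$

Thus no positive function of $\gamma^*$ alone bounds $\gamma^{\rm T}$ from below. The construction uses very large weight ratios. The next section shows a substantial gap for moderate ones.

## 4. Application to Ranked Weights

### 4.1. Guarantees

Suppose that the criteria are measured on fixed scales and ranked by importance, and that no weight exceeds $R>1$ times another:
$$\Omega_R=\{w:\ R\ge w_1\ge\dots\ge w_n\ge1\}.$$
This combines a ranking with interval bounds, as in Weber (2026, example 12).

**Theorem 4.** *Let $\Omega=\Omega_R$.*

(i) *The envelope weights $m_i(y)=R\big/\big(R\sum_{j\le i}y_j+\sum_{j>i}y_j\big)$ form a weight field of size*
$$\sigma=\frac{R}{R-1}\,n\big(1-R^{-1/n}\big)\le\frac{R\ln R}{R-1}\le1+\ln R.$$

(ii) *For every $u>0$,*
$$\frac{n\ln(1+u)}{\ln R+n\ln(1+u/R)}\le\tau\le R.$$
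*Maximizing the equally weighted sum guarantees at least $1/R$.*

**Corollary 1.** (i) *For fixed $R$ and $n\to\infty$, we have $\gamma^{\rm I}\to(R-1)/(R\ln R)$ and $\gamma^{\rm T}\to1/R$.* (ii) *For $R=n^2$ and $n\ge2$, we have $\gamma^{\rm I}\ge1/(1+2\ln n)$ and $\gamma^{\rm T}\le3/n$.*

### 4.2. Comparison

Equal weights make no use of the ranking. By Corollary 1(i), the ranking is therefore asymptotically worthless, in the worst case, to any transitive decision maker. The explicit IIA rule given by Lemma 1 with $g=m$ uses it to reduce the loss factor from $R$ to about $\ln R$. Table 1 gives numbers. Corollary 1(ii) shows that $\gamma^*/\gamma^{\rm T}$, which never exceeds $n$, can be of order at least $n/\ln n$.

**Table 1.** Guarantees for Ranked Weights with $R=10$

| Criteria $n$ | $\gamma^*=\gamma^{\rm I}$ | Upper bound on $\gamma^{\rm T}$ | Value of $u$ |
|---|---|---|---|
| 20 | 41.4% | 27.1% | 2 |
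| 100 | 39.5% | 17.1% | 1 |
| 1,000 | 39.1% | 12.2% | 0.2 |
| $\to\infty$ | 39.1% | 10.0% | $\to0$ |

## 5. Conclusion

Dependence on irrelevant alternatives is the standard objection to regret-based decisions. On convex menus it can be removed with an arbitrarily small loss in the worst-case performance ratio. What robustness can require is giving up a single ranking of all outcomes. The ratio $\tau/\sigma$ measures exactly what it costs to keep one.

Two questions remain open here: whether an optimal weight field has a closed form for every ambiguity set, and how fast $\tau$ can grow with $n$ when $\sigma$ is bounded.

## Appendix. Proofs

We use the minimax theorem (Sion 1958) in the following form. If a continuous function is affine in each of two arguments, which range over nonempty compact convex subsets of Euclidean spaces, then its max-min and min-max values agree.

**Proof of Lemma 1.** Because $\sum_i(x_i/y_i+y_i/x_i-2)>0$ for distinct positive $x,y$, the field $g^\varepsilon$ satisfies the last inequality in (2) strictly for $x\neq y$. Also, $g^\varepsilon(y)\cdot y\le L+\varepsilon$.

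*Existence.* Take positive $y^1,\dots,y^N\in\mathcal Y$ and a probability vector $\pi$. For $x=\sum_l\pi_ly^l$,
$$\sum_j\pi_j\,g^\varepsilon(y^j)\cdot(x-y^j)=\frac12\sum_{j,l}\pi_j\pi_l\big[g^\varepsilon(y^j)\cdot(y^l-y^j)+g^\varepsilon(y^l)\cdot(y^j-y^l)\big]\ge0.$$
By the minimax theorem, some $x\in\mathcal Y$ satisfies the inequality in (3) for all of $y^1,\dots,y^N$. These inequalities define closed subsets of the compact set $\mathcal Y$, so (3) has a solution.

*Guarantee.* Let $x$ solve (3), let $z\in\mathcal Y$ be positive, and put $y=(1-s)x+sz$ for $s\in(0,1)$. Since $z-y$ is a negative multiple of $x-y$,
$$g^\varepsilon(y)\cdot z\le g^\varepsilon(y)\cdot y\le L+\varepsilon.$$
With (1), this gives $w\cdot z\le(L+\varepsilon)\,w\cdot y$ for all $w\in\Omega$. It also gives $\varepsilon z_i/n\le(L+\varepsilon)y_i$ for all $i$. Letting $s\to0$ shows that $x\gg0$ and, by density of the positive points, that $\rho(x|\mathcal Y)\ge1/(L+\varepsilon)$.

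*Uniqueness.* If $x\ne x'$ both solve (3), then $g^\varepsilon(y)\cdot(x-x')=0$ at every point $y$ strictly between them. Two such points contradict the strict inequality noted at the outset.

*IIA and efficiency.* A solution for $\mathcal Y$ that lies in $\mathcal Y'\subset\mathcal Y$ solves (3) for $\mathcal Y'$, so IIA holds. A point $y\in\mathcal Y$ with $y\ge x$ and $y\ne x$ would violate (3). □

**Proof of Lemma 2.** For $x\gg0$, the set $\mathcal G(x)=\{g\ge m(x):g\cdot x=\sigma\}$ is nonempty, compact, and convex. It suffices to select $g(x)\in\mathcal G(x)$ for every $x\gg0$ so that
$$g(x)\cdot y+g(y)\cdot x\ge2\sigma,\qquad x,y\gg0.\tag{A.1}$$

*Step 1: An inequality.* For $y\gg0$, $r\ge0$, and $u=m(y)\cdot r$, we claim that
$$m(y+r)\cdot r\le\frac{\sigma u}{\sigma+u}.\tag{A.2}$$
By continuity, assume $r\gg0$, so that $u>0$. For $\theta\in(0,1)$, convexity and homogeneity give
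$$m(y+r)=m\Big(\theta\,\frac y\theta+(1-\theta)\frac r{1-\theta}\Big)\le\theta^2m(y)+(1-\theta)^2m(r).$$
Hence $m(y+r)\cdot r\le\theta^2u+(1-\theta)^2\sigma$. Taking $\theta=\sigma/(\sigma+u)$ proves (A.2).

*Step 2: Two points.* Let $x,y\gg0$, and let $b\ge m(y)$ satisfy $b\cdot y\ge\sigma$. We find $g\in\mathcal G(x)$ with $g\cdot y+b\cdot x\ge2\sigma$.

Let $\lambda=\max_iy_i/x_i$ be attained at $i_0$. Put $r=\lambda x-y\ge0$ and $u=m(y)\cdot r$. Obtain $g\in\mathcal G(x)$ from $m(x)$ by raising only component $i_0$. Since $r_{i_0}=0$,
$$g\cdot r=m(x)\cdot r=\lambda\,m(y+r)\cdot r.$$
Therefore, by (A.2),
$$g\cdot y=\lambda\sigma-g\cdot r\ge\frac{\lambda\sigma^2}{\sigma+u},\qquad b\cdot x=\frac{b\cdot y+b\cdot r}{\lambda}\ge\frac{\sigma+u}{\lambda}.$$
The two lower bounds have product $\sigma^2$, so their sum is at least $2\sigma$.

*Step 3: Extension.* Suppose that $g^j\in\mathcal G(y^j)$, for $j=1,\dots,N$, satisfy (A.1) among themselves, and let $x\gg0$ be a new point. For a probability vector $\pi$, put $y=\sum_j\pi_jy^j$ and $b=\sum_j\pi_jg^j$. Convexity of $m$ gives $b\ge m(y)$, and
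$$b\cdot y=\frac12\sum_{j,l}\pi_j\pi_l\,(g^j\cdot y^l+g^l\cdot y^j)\ge\sigma.$$
By Step 2, some $g\in\mathcal G(x)$ satisfies $\sum_j\pi_j(g\cdot y^j+g^j\cdot x)\ge2\sigma$. By the minimax theorem, a single $g\in\mathcal G(x)$ satisfies $g\cdot y^j+g^j\cdot x\ge2\sigma$ for all $j$.

By induction, (A.1) can be met on every finite set of points. Each condition in (A.1) defines a closed subset of $\prod_x\mathcal G(x)$, which is compact by Tychonoff's theorem. Hence all of them can be met at once. □

**Proof of Theorem 1.** Lemmas 1 and 2 give the last claim and $\gamma^{\rm I}\ge1/\sigma$. It remains to show that $\gamma^*\le1/\sigma$.

Fix $y\gg0$ and $\delta\in(0,1)$. Let $w^i$ attain $m_i(y)$, rescaled so that $w^i\cdot y=1$. The matrix with entries $(1-\delta)w^i_jy_j+\delta/n$ is stochastic and positive, so it has a stationary distribution $\pi\gg0$. Put $a_j=\pi_j/y_j$. Stationarity gives $a\ge(1-\delta)\sum_i\pi_iw^i$.

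On the menu $\mathcal Y=\{z\ge0:a\cdot z\le1\}$, the optimal value for $w^i$ is at least $w^i_i/a_i=m_i(y)y_i/\pi_i$. Thus every $x\in\mathcal Y$ satisfies
$$1\ge a\cdot x\ge(1-\delta)\sum_i\pi_i\,w^i\cdot x\ge(1-\delta)\,\rho(x|\mathcal Y)\,m(y)\cdot y.$$
Let $\delta\to0$ and take the supremum over $y$. □

**Proof of Lemma 3.** Clearly $g\ge m$ and $g(y)\cdot y=2m(y)\cdot y\le2\sigma$. For $x\gg0$, put $q_i=(w^i\cdot x)/(w^i\cdot y)$. Then $m_i(x)\ge m_i(y)/q_i\ge m_i(y)(2-q_i)$, so
$$g(y)\cdot(x-y)=m(y)\cdot(x-y)+\sum_iy_im_i(y)(q_i-1)\ge m(y)\cdot x-m(x)\cdot y.$$
Adding the same inequality with $x$ and $y$ exchanged gives (2). □

**Proof of Theorem 2.** Steps 1 and 2 show that $\gamma^{\rm T}\le1/\tau$. Steps 3 and 4 establish attainment.

*Step 1: From a transitive rule to a concave function.* Let $c$ be transitive with $\gamma(c)\ge1/L>0$. Let $\mathcal Y_0=\{z\ge0:\|z\|_1\le1\}$ and $z^0=c(\mathcal Y_0)$, so $z^0\ne0$. Let $\mathcal U$ consist of $z^0$ and all points from which a finite path of revealed preferences leads to $z^0$.

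If a menu meets $\mathcal U$, its chosen point lies in $\mathcal U$. Since there are no cycles, $\mathcal U\cap\mathcal Y_0=\{z^0\}$, and so $\|z\|_1\ge\|z^0\|_1$ on $\mathcal U$. The closed set
$$\mathcal A=\{a\ge0:\ a\cdot z\ge1\text{ for all }z\in\mathcal U\}$$
is therefore nonempty, and it excludes $0$. Put $W(y)=\inf_{a\in\mathcal A}a\cdot y$ for $y\ge0$. This function is concave, nondecreasing, upper semicontinuous, and homogeneous of degree one. For $y\gg0$, the infimum is attained and positive. We claim that every minimizer $a$ at $y\gg0$ satisfies
$$La\ge W(y)\,m(y).\tag{A.3}$$

Rescale $y$ so that $W(y)=a\cdot y=1$. Fix $w\in\Omega$, $v\gg0$, and $\delta>0$. Put $b=a+\delta w$ and $\eta=\inf_{z\in\mathcal U}b\cdot z\ge1$. Because $b/\eta\in\mathcal A$, we have $b\cdot y\ge\eta$. Hence some $z'\in\mathcal U$ has $b\cdot z'\le b\cdot y+\delta^2$.

Let $z$ be the choice from the segment joining $z'$ and $v/(b\cdot v)$. Then $z\in\mathcal U$, so
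$$1+\delta\,w\cdot z\le b\cdot z\le b\cdot y+\delta^2=1+\delta\,w\cdot y+\delta^2.$$
Together with the guarantee of $c$, this yields
$$\frac{w\cdot v}{b\cdot v}\le L\,w\cdot z\le L(w\cdot y+\delta).$$
Letting $\delta\to0$ gives $La\cdot v\ge(w\cdot v)/(w\cdot y)$. Since $v\gg0$ and $w\in\Omega$ are arbitrary, (A.3) follows.

*Step 2: Chains.* Let $0\ll y\le y'$, and put $v=y'-y$ and $y_s=y+sv$. The function $s\mapsto W(y_s)$ is Lipschitz on $[0,1]$. Wherever it is differentiable, its derivative is $a\cdot v$ for a minimizer $a$ at $y_s$. By (A.3) and (1), for each $w\in\Omega$ and almost every $s$,
$$L\,\frac{d}{ds}\ln W(y_s)\ge\frac{w\cdot v}{w\cdot y_s}.$$
Integrating gives $L\ln\big(W(y')/W(y)\big)\ge\ln\big((w\cdot y')/(w\cdot y)\big)$. Summing along a chain from $y^0$ to $ty^0$ shows that its gain is at most $L\ln t$. Thus $\tau\le L$.

*Step 3: An optimal rule.* Write $\mathbf 1=(1,\dots,1)$. For $y\gg0$, let $\psi(y)$ be the supremum of $\tau\ln s+G$ over all $s>0$ and all chains from $s\mathbf1$ to $y$, where $G$ is the gain of the chain. Extending a chain to $\|y\|_\infty\mathbf1$ shows that $\psi(y)\le\tau\ln\|y\|_\infty$, so $\psi$ is finite. By construction,
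$$\psi(ty)=\psi(y)+\tau\ln t,\qquad\psi(y')\ge\psi(y)+\ln\frac{w\cdot y'}{w\cdot y}\tag{A.4}$$
for $t>0$, $y'\ge y$, and $w\in\Omega$.

Hence $\psi$ is nondecreasing and continuous on $\mathbb R^n_{++}$. Extend it to $\mathbb R^n_+$ by $\psi(y)=\inf_{\delta>0}\psi(y+\delta\mathbf1)\in[-\infty,\infty)$. The extension is upper semicontinuous and retains the first property in (A.4). Maximizing it, with lexicographic tie-breaking, defines a transitive rule.

Let $x$ be the choice from $\mathcal Y$, so that $\psi(x)$ is finite. Take a positive $z\in\mathcal Y$ and $s>0$. Since $(x+sz)/(1+s)\in\mathcal Y$,
$$\psi(x+sz)\le\psi(x)+\tau\ln(1+s).$$
Apply (A.4) to $y=x+\delta\mathbf1$ and $y'=y+sz$, and let $\delta\to0$. This shows that $w\cdot x>0$ and
$$1+s\,\frac{w\cdot z}{w\cdot x}\le(1+s)^\tau.$$
Letting $s\to0$ gives $w\cdot z\le\tau\,w\cdot x$. The rule therefore guarantees $1/\tau$.

*Step 4: Concavity.* Apply Step 1 to this rule with $L=\tau$, and let $x$ maximize the resulting $W$ on a menu $\mathcal Y$. For positive $z\in\mathcal Y$ and $s\in(0,1)$, put $y=(1-s)x+sz$ and let $a$ be a minimizer at $y$. Then $a\cdot x\ge W(x)\ge W(y)=a\cdot y$, so $a\cdot z\le W(y)$. By (A.3) and (1), $w\cdot z\le\tau\,w\cdot y$ for all $w\in\Omega$. Let $s\to0$. □

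**Proof of Theorem 3.** By Theorems 1 and 2, it suffices to find $\Omega$ with $\sigma\le8$ and $\tau\ge2^k/8$. We construct the logarithms of the weights on a tree. Each level doubles the gain of a chain, but only boundedly many weight vectors ever matter for the envelope.

*Step 1: Construction.* Put $K=2^k$, so that $n=2(2K)^{k-1}$. Form a tree of intervals with root $\mathcal N$. Each node $P$ of depth $d<k-1$ is split into $2K$ consecutive children $E_1,\dots,E_{2K}$ of equal size. The leaves have depth $k-1$ and contain two criteria each. For $j=0,\dots,K-1$, call $B_j=E_{2j+1}\cup E_{2j+2}$ a *block* of $P$. For a node $P$ of depth $d$, put $h_P=K^{k-1-d}$.

Each node has a nondecreasing function $A_P:P\to\mathbb Z$ that runs from $0$ to $Kh_P$. On a leaf its values are $0$ and $K$. Otherwise,
$$A_P=jh_P+A_{E_{2j+1}}\ \text{ on }E_{2j+1},\qquad A_P=(j+1)h_P\ \text{ on }E_{2j+2}.$$

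Each node also has two *profiles* $\alpha_P,\beta_P:\mathcal N\to\mathbb Z$, which satisfy $\alpha_P=A_P$ and $\beta_P=0$ on $P$. This defines them at the root. Given those of a nonleaf $P$, put
$$\varphi_{2j}=\max\{\alpha_P-jh_P,\ \beta_P\},\qquad j=0,\dots,K.$$
For $j<K$, let $\varphi_{2j+1}$ equal $\varphi_{2j}$ off $B_j$, zero on $E_{2j+1}$, and $A_{E_{2j+2}}$ on $E_{2j+2}$. For the child $E=E_l$, define
$$\alpha_E=\varphi_{l-1}+h_E\mathbf1_{\mathcal N\setminus E},\qquad\beta_E=\varphi_l+h_E\mathbf1_{\mathcal N\setminus E}.$$
On $E$, these equal $A_E$ and $0$, as required.

*Step 2: Two structural facts.* A *$P$-combination* is a function $\max\{\alpha_P+p,\beta_P+q\}$ with $p,q\in\mathbb R$. Since $\mathcal N$ is finite, $\alpha_P$ and $\beta_P$ are themselves $P$-combinations.

**(a)** Each profile $\xi$ of a child $E\subset B_j$ of $P$ has a *shadow* $\hat\xi=\varphi_{2j'}+h_E$, with $j'\in\{j,j+1\}$, such that
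$$\hat\xi=\xi\ \text{ off }B_j,\qquad0\le\hat\xi-\xi\le h_P+h_E.$$
This is immediate from the definitions. Shadows are $P$-combinations. By induction, every profile in the subtree of a node $P$ is obtained from a $P$-combination by lowering values inside $P$.

**(b)** If $\zeta$ is a profile of a node outside the subtree of $E$, then some $E$-combination $\omega$ satisfies $\zeta=\omega$ on $E$ and $\zeta\le\omega-h_E$ off $E$.

We prove (b) by induction on the depth of $E$; it is vacuous at the root. Let $E=E_l$ have parent $P$. Call a function *supported* if it is at most some $\max\{\varphi_{l-1}+p,\varphi_l+q\}$ everywhere, with equality on $E$. Fact (b) says exactly that $\zeta$ is supported. This property is preserved by adding constants, taking maxima, and lowering values off $E$.

The profiles of $P$ are supported, because the following inequalities hold with equality on $E$:
$$\begin{aligned}&\alpha_P\le\varphi_{2j}+jh_P,&&\beta_P\le\varphi_{2j+1},&&\text{if }l=2j+1;\\&\alpha_P\le\varphi_{2j+2}+(j+1)h_P,&&\beta_P\le\varphi_{2j+2},&&\text{if }l=2j+2.\end{aligned}$$
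Hence all $P$-combinations are supported. So are all of $\varphi_0,\dots,\varphi_{2K}$, since each is $\varphi_{l-1}$, or $\varphi_l$, or a $P$-combination lowered off $E$. It follows that the profiles of the siblings of $E$ are supported, and by (a) so are those of their descendants. Finally, by the induction hypothesis, profiles from outside the subtree of $P$ are $P$-combinations lowered off $P$. This proves (b).

*Step 3: Envelopes need at most eight profiles.* Consider a family of functions, each a profile plus a real constant. Call it *irredundant* if every member has a *private* criterion at which it strictly exceeds all other members. No profile can be used twice in such a family. We show that it has at most eight members.

Suppose that an irredundant family of nine members exists. After a small perturbation, the nine constants have distinct fractional parts. Among all such families, take one that minimizes the sum of the depths of the nodes used. The shadow of a member is the shadow of its profile plus the same constant.

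*Claim.* If a member $\xi$ comes from a nonroot node in a block $B$, then $\hat\xi$ strictly exceeds all other members at some criterion in $B$.

Suppose not. Since fractional parts differ, $\hat\xi$ is then strictly below some other member at every criterion of $B$. The private criterion of $\xi$ thus lies off $B$. The shadow $\hat\xi$ is the maximum of two shifted profiles of the parent node. Replace $\xi$ by one that attains this maximum at the private criterion of $\xi$. The replacement is at most $\hat\xi$, so every member keeps its private criterion. Fractional parts are unchanged and the sum of depths falls, a contradiction. This proves the claim.

Now let $\xi$ be a deepest member. It does not come from the root, which has only two profiles. Let $P$ be the parent of its node, and put $h=h_P$. Let $B_j$ be its block, and write $\hat\xi=\varphi_{2j'}+\kappa$. Let $s\in B_j$ be the criterion given by the claim. Then
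$$jh\le A_P(s)\le(j+1)h,\qquad\hat\xi(s)=\kappa+\max\{A_P(s)-j'h,0\}.$$
We count the members in three groups.

- *Members from $P$.* There are at most two.

- *Members from descendants of $P$.* These come from children of $P$, since $\xi$ is deepest. Suppose that one of them, $\xi_2$, comes from a block $B_{j_2}\ne B_j$. Write $\hat\xi_2=\varphi_{2j_2'}+\kappa_2$, and let $s_2$ be its criterion from the claim. By symmetry, assume $j<j_2$. At $s$,
$$\kappa_2=\xi_2(s)<\hat\xi(s)\le\kappa+(j+1-j')h.$$
At $s_2$,
$$\kappa+A_P(s_2)-j'h\le\xi(s_2)<\hat\xi_2(s_2)\le\kappa_2+A_P(s_2)-j_2h.$$
Together these imply $j_2<j+1$, which is impossible. So all members of this group come from one block, and there are at most four.

- *Members from outside the subtree of $P$.* By (b), such a member $\zeta$ equals $\max\{A_P+p,q\}$ on $P$ and is at most $\max\{\alpha_P+p,\beta_P+q\}-h$ off $P$, for some $p,q$. From $\zeta(s)<\hat\xi(s)$ we obtain $q<\kappa+h$ and $p<\kappa-j'h+h$. Hence $\zeta<\hat\xi=\xi$ off $P$, and the private criterion of $\zeta$ lies in $P$. This requires $\zeta$ to have the strictly largest $p$ or the strictly largest $q$ in this group. So the group has at most two members.

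The total is at most eight, a contradiction.

*Step 4: The weights.* Let $\chi(i)$ be the sum of $h_E$ over all nonroot nodes $E$ with $\min E\le i$. Define
$$\Omega=\{w^\xi:\xi\text{ a profile}\},\qquad w^\xi_i=n^{\xi(i)+\chi(i)}.$$

For $y\gg0$, the function $i\mapsto\log_nm_i(y)-\chi(i)$ is the upper envelope of the shifted profiles $\xi-\log_n(w^\xi\cdot y)$. A minimal subfamily with the same envelope is irredundant. Thus $m(y)$ is bounded by a sum of at most eight vectors $w^\xi/(w^\xi\cdot y)$, which gives $\sigma\le8$.

Next, every $\xi+\chi$ is nondecreasing. Let $\chi_d$ be the part of $\chi$ contributed by nodes of depth at most $d$, and suppose that $\alpha_P+\chi_d$ and $\beta_P+\chi_d$ are nondecreasing for a node $P$ of depth $d$. This holds at the root. Then each $\varphi_{2j}+\chi_d$ is nondecreasing. So is $\varphi_{2j+1}+\chi_d$, because $\varphi_{2j+1}$ is nondecreasing on $B_j$ and agrees with $\varphi_{2j}$ at both ends of $B_j$ and off it. Passing to a child $E$ introduces at most one drop, of size $h_E$ at $\min E$, which $\chi_{d+1}-\chi_d$ offsets. The induction is complete, and $\chi-\chi_d$ is nondecreasing.

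The oscillation (maximum minus minimum) of a root profile is at most $K^k$. A maximum of two functions oscillates no more than the larger of their oscillations. By (a), every profile therefore has oscillation at most $K^k+2\sum_{d\ge0}K^{k-1-d}\le2K^k$. Moreover,
$$0\le\chi\le\sum_{d=1}^{k-1}(2K)^dK^{k-1-d}<K^k.$$
Thus each $w\in\Omega$ is nondecreasing in $i$, and $w_n\le tw_1$ for $t=n^{3K^k}$.

Consider the chain in which $y^i$ has its first $i$ components equal to $t$ and the rest equal to $1$, for $i=0,\dots,n$. For a leaf $E=\{i-1,i\}$ and $w=w^{\alpha_E}$,
$$w\cdot y^{i-1}\le n\,t\,w_{i-1},\qquad w\cdot y^i\ge t\,w_i\ge t\,n^Kw_{i-1}.$$
Each of the $(2K)^{k-1}$ leaves therefore contributes a gain of at least $(K-1)\ln n$, and all other steps contribute nonnegatively. Since $K\ge4$,
$$\tau\ge\frac{(2K)^{k-1}(K-1)}{3K^k}\ge\frac{2^k}{8}.\qquad\square$$

**Proof of Theorem 4.** For $i=0,\dots,n$, let $w^i$ have its first $i$ components equal to $R$ and the rest equal to $1$. Put $Q_i(y)=w^i\cdot y$. Then $Q_i-Q_{i-1}=(R-1)y_i$ and $Q_n=RQ_0$.

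(i) Every $w\in\Omega_R$ satisfies $w\ge(w_i/R)\,w^i$, with equality for $w=w^i$. Hence $m_i(y)=R/Q_i(y)$. Put $\theta_i=Q_{i-1}(y)/Q_i(y)\in(0,1)$, so that $\prod_i\theta_i=1/R$. By the inequality of arithmetic and geometric means,
$$m(y)\cdot y=\frac R{R-1}\sum_{i=1}^n(1-\theta_i)\le\frac R{R-1}\,n\big(1-R^{-1/n}\big),$$
with equality at $y_i=R^{i/n}$. The further bounds follow from $1-e^{-s}\le s$ and $\ln R\le R-1$.

It remains to check the last condition in (2). For $x\gg0$, put $r_i=Q_i(x)/Q_i(y)$, so that $r_0=r_n$. Let $p_i=r_i-1$ and $q_i=1-1/r_i$. Direct substitution gives
$$\frac{R-1}R\big[m(y)\cdot(x-y)+m(x)\cdot(y-x)\big]=\sum_{i=1}^np_iq_i-\sum_{i=1}^n\theta_i\,p_{i-1}q_i.$$
In terms of positive and negative parts, $\theta_ip_{i-1}q_i\le p_{i-1}^+q_i^++p_{i-1}^-q_i^-$. The sequences $(p_i^+)$ and $(q_i^+)$ are similarly ordered, as are $(p_i^-)$ and $(q_i^-)$. Because $p_0=p_n$, the shift $i\mapsto i-1$ permutes the values $p_i$. The rearrangement inequality therefore bounds the second sum by $\sum_i(p_i^+q_i^++p_i^-q_i^-)=\sum_ip_iq_i$, as required.

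(ii) If $x$ maximizes $\|\cdot\|_1$ on a menu, then $w\cdot z\le R\|z\|_1\le R\|x\|_1\le R\,w\cdot x$ for all $z$ in the menu and all $w\in\Omega_R$. Theorem 2 then gives $\tau\le R$.

For the lower bound, put $q=1+u/R$, $t=Rq^n$, and $D_i=Rq^{n-i}$. Start at $y_i=(D_{i-1}-D_i)/(t-R)$, so that $\|y\|_1=1$. Multiply the components by $t$ one at a time, in the order $n,n-1,\dots,1$. Just before component $i$ is multiplied, the value under $w^i$ is
$$R\sum_{j\le i}y_j+t\sum_{j>i}y_j=R+(D_i-D_n)=D_i.$$
The step raises this value by
$$R(t-1)y_i\ge R(D_{i-1}-D_i)=uD_i.$$
The chain thus gains at least $n\ln(1+u)$, while $\ln t=\ln R+n\ln(1+u/R)$. □

**Proof of Corollary 1.** Combine Theorems 1, 2, and 4. For (i), let $n\to\infty$ and then $u\to0$. For (ii), take $u=n$, which gives
$$\tau\ge\frac{n\ln(1+n)}{1+2\ln n}\ge\frac n3.\qquad\square$$

## Endnotes

[1] Without convexity there may be no positive guarantee. Under full ambiguity, a choice between $(1,\delta)$ and $(\delta,1)$, with $0<\delta<1$, has index $\delta$. The upper bounds on guarantees in this paper use only polytopes, so they persist if menus are restricted to lotteries over finitely many actions.

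[2] More generally, suppose that a complete transitive preference has maximal elements on every menu and that all of them meet a given guarantee. Breaking ties by a fixed well-ordering gives a transitive rule with that guarantee.
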